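# On the Critical Density of Percolation Graph Matching for Weakly Correlated Random Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Percolation graph matching (PGM) aligns two correlated graphs by growing a set of seed pairs. It accepts a new pair as soon as $r$ accepted pairs support it. For the $G(n,p;s)$ model, Yartseva and Grossglauser proved that the outcome jumps at a critical number of seeds $a_c$, provided $r\ge4$ and $p\ll n^{-3/r-\epsilon}/\log n$. In that range the algorithm makes no errors with high probability.

We follow PGM into the range where errors occur and cause further errors. Fix $r\ge2$, and assume that $1\ll a_c\ll n$, that there are $o(n)$ seeds, all correct, and that $np^r\to\theta$. We find a second, discontinuous phase transition at $\theta_c=(r-1)^{r-1}/r^r$. With at least $(1+\epsilon)a_c$ seeds, the fraction of correctly matched nodes tends to 1 if $\theta=0$. If $0<\theta<\theta_c$, it tends to a constant given by a differential equation, and this constant stays bounded away from zero as $\theta\uparrow\theta_c$. If $\theta>\theta_c$, it tends to zero. Under our assumptions $\theta>0$ forces $s\to0$, while $\theta=0$ includes constant $s$. For finite $\theta$ we also find the sharp number of seeds needed to percolate. Finally, we show that a supercritical run is error-free with high probability exactly when $p\ll n^{-2/r}$.

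**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory; G.3 [Probability and Statistics]: Stochastic processes

## 1. INTRODUCTION

The same population often appears in several networks under unrelated identifiers. Recovering the correspondence from the links allows data sets to be merged, and it can also defeat anonymization [12]. A scalable approach starts from a few known pairs and repeatedly adds pairs that have enough matched neighbors. Its weakness is that a wrong pair, once accepted, counts as evidence like any other.

Yartseva and Grossglauser [16] isolated a simple algorithm of this kind, with a single threshold $r$. They studied it on two graphs obtained by keeping each edge of a common $G(n,p)$ independently with probability $s$. For $r\ge4$, $nps^2\to\infty$ and $p\ll n^{-3/r-\epsilon}/\log n$, they showed that with high probability no wrong pair is accepted. The process is then bootstrap percolation, with a sharp seed threshold $a_c$. This leaves open how dense the graphs can be before the algorithm fails, and how it fails.

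We answer these questions for every fixed $r\ge2$, throughout the range $1\ll a_c\ll n$, for $o(n)$ correct seeds, and away from the boundaries between phases. The deciding parameter is $\theta=\lim np^r$.

Our main contribution is the critical density $\theta_c=(r-1)^{r-1}/r^r$. Below it the seed threshold remains exactly $a_c$, and we determine the limiting accuracy. Above it only $o(n)$ nodes are matched correctly, even when the map covers almost the whole graph. The accuracy has a jump at $\theta_c$. This transition concerns weakly correlated graphs, because $\theta>0$ and $a_c\to\infty$ imply $s\to0$.

Our second contribution is to replace the density hypothesis of [16] by optimal ones within this range, for constant as well as vanishing $s$. With $(1+\epsilon)a_c$ seeds, almost all nodes are matched correctly exactly when $p\ll n^{-1/r}$, and errors are absent exactly when $p\ll n^{-2/r}$.

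Section 2 reviews earlier work. Sections 3 and 4 define the algorithm and the model. Section 5 states and proves the theorems, and Section 6 concludes. The key lemma is proved in the appendix.

## 2. RELATED WORK

The model is due to Pedarsani and Grossglauser [13]. Besides [16], the closest work is that of Kazemi, Hassani and Grossglauser [9]. Their NoisySeeds variant allows $r=2$, wrong seeds and $o(n)$ wrong matches, and its guarantee requires $p\le n^{-5/6-\epsilon}$. Chiasserini, Garetto and Leonardi [1] extend the error-free analysis to scale-free graphs. Yu, Xu and Lin [17] note the lack of guarantees for NoisySeeds on denser graphs, and give a different, two-hop algorithm for $np^2\le1/\log n$. We know of no published analysis of PGM in which a positive fraction of the pairs is wrong.

For constant $s$, other algorithms need far fewer seeds [11], and none if the correlation is large enough [10] or the degrees are polynomial [2]. Wang, Wang and Wang [14] treat vanishing correlation by subgraph counting. Our results concern PGM itself, and our negative results do not apply to other algorithms.

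The proof in [16] reduces PGM to the following result on bootstrap percolation, in which a node becomes active once it has $r$ active neighbors. Put

$$t_c=\Big(\frac{(r-1)!}{nq^r}\Big)^{1/(r-1)},\qquad a_c=\Big(1-\frac1r\Big)t_c. \tag{1}$$

For $\alpha\in[0,1]$, let $\varphi(\alpha)$ be the root in $[0,1]$ of $r\varphi-\varphi^r=(r-1)\alpha$.

**Theorem 1 (Janson, Łuczak, Turova and Vallier [8]).** *Let $r\ge2$ and $n^{-1}\ll q\ll n^{-1/r}$, and activate $a_0$ nodes of $G(n,q)$. If $a_0/a_c\to\alpha<1$, the final size divided by $t_c$ tends to $\varphi(\alpha)$ in probability. If $\liminf a_0/a_c>1$, the final size divided by $n$ tends to 1 in probability.*

This reduction is unavailable once errors are frequent. Correct and wrong pairs then compete, somewhat like the two colors in the bootstrap process of Garetto, Leonardi and Torrisi [3]. Here, however, the wrong pairs need no seeds and have dependent marks. Their early share evolves like a nonlinear urn in the sense of Hill, Lane and Sudderth [5]. We use the differential equation method [15], Harris's inequality [4], and Janson's lower-tail inequality [6, 7].

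## 3. THE PERCOLATION GRAPH MATCHING ALGORITHM

We study the basic algorithm of [16], not its deferred variant. The graphs $G_1,G_2$ have node set $V=[n]$, and the hidden correspondence is the identity. A pair $(i,j)$ is *correct* if $i=j$ and *wrong* otherwise. Initially $a_0$ correct pairs, chosen independently of the graphs, are matched. Step $t=1,2,\dots$ is as follows.

1. If all matched pairs have been used, stop. Otherwise use a uniformly random unused matched pair $(u_t,v_t)$.
2. Give a mark to each pair $(i,j)$ with $u_ti\in G_1$ and $v_tj\in G_2$.
3. Scan $V\times V$ in uniformly random order. Match $(i,j)$ if it has at least $r$ marks, $i$ is unmatched in $G_1$, and $j$ is unmatched in $G_2$.

We realize the random choices by drawing two independent orderings of $V\times V$ per step, one for the selection and one for the scan.

A step is *correct* if it uses a correct pair, and $\chi_t$ is the indicator of this event. After step $t$, let $X_t$ and $Y_t$ count the correct and wrong matched pairs. Put $M_t=X_t+Y_t$ and $x_t=\sum_{k\le t}\chi_k$. The last step is $T$. The final map has size $a^*=M_T=T$ and contains $X^*=X_T$ correct pairs. For $t<T$, step $t+1$ is correct with conditional probability

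$$g_t=\frac{X_t-x_t}{M_t-t}.$$

After a scan, no pair with both coordinates unmatched has $r$ marks. So a pair $(i,j)$ matched in step $t$ has exactly $r$ marks, received at a set of steps $S\ni t$. We call $S$ its *parent set*. For $k\in S$, the edges $u_ki$ are its *$G_1$-witnesses* and the edges $v_kj$ its *$G_2$-witnesses*. In each graph, an edge is a witness for at most one match, that of its later-matched endpoint.

A node is *free* if it is unmatched in both graphs, and an *orphan* if it is matched in exactly one.

## 4. MODEL

Put $\rho=ps$ and $q=ps^2$, so that $\rho^2=pq$. Each possible edge, independently of the others, lies in a given one of the two graphs with probability $\rho$ and in both with probability $q$. Throughout, $r\ge2$ is fixed and

$$nq\to\infty,\quad nq^r\to0,\quad a_0=o(n),\quad a_0/a_c\to\alpha\in[0,\infty],\quad np^r\to\theta\in[0,\infty]. \tag{2}$$

The first two conditions are equivalent to $1\ll a_c\ll n$. Since $s^{2r}=nq^r/(np^r)$, we have $s\to0$ whenever $\theta>0$. We write w.h.p. for "with probability tending to 1". Define

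$$\Lambda(t)=\frac{n(qt)^r}{r!}=\frac{t_c}{r}\Big(\frac t{t_c}\Big)^r,\qquad \mu(t)=\Lambda'(t),\qquad R(t)=a_0+t_c+\Lambda(t).$$

Then $t\le R(t)$ and $(t+t_c)\mu(t)=O(R(t))$. In particular, $\mu(t)=o(R(t))$ uniformly in $t$.

When $\theta<\infty$ we represent the graphs by independent Bernoulli variables. Each possible edge $e$ has two *private* variables $A_e,B_e$ of mean $\rho'$ and one *common* variable $C_e$ of mean $q'$, where

$$\rho'=\frac{\rho(1-s)}{1-\rho}\le\rho,\qquad q'=\frac{q(1-p)}{1-2\rho+q}\le q.$$

The edge is in $G_1$ if $A_e$ or $C_e$ is 1, and in $G_2$ if $B_e$ or $C_e$ is 1. This gives the right law, because $(1-\rho')(1-q')=1-\rho$ and $(1-\rho')^2(1-q')=1-2\rho+q$. We have $q'\sim q$, and $\rho'\sim\rho$ if $s\to0$.

### 4.1 Properties of the Propagation Process

The *history* at a point of the run, possibly inside a scan, consists of the orderings drawn so far and the matches made, with their parent sets. We call $A_e$ *hidden* if $e$ is not a $G_1$-witness, $B_e$ hidden if $e$ is not a $G_2$-witness, and $C_e$ hidden if $e$ is neither. Step $k$ *reads* $A_e,C_e$ for $e\ni u_k$ and $B_e,C_e$ for $e\ni v_k$.

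**Lemma 1.** *Part (a) always holds, and parts (b) and (c) hold for $\theta<\infty$.*

*(a) Deleting from either graph edges that are not witnesses in that graph leaves the history unchanged.*

*(b) Fix a history and a set $H$ of hidden variables. Given the history and all variables outside $H$, the probability that specified variables of $H$ all equal 1 is at most the product of their original means.*

*(c) Condition on the orderings through step $t$ and on all variables read before step $t$. The following variables keep their original independent law: $A_{u_ti}$ for $i$ unmatched in $G_1$; $B_{v_tj}$ for $j$ unmatched in $G_2$; and, if the step is correct, $C_{u_ti}$ for $i$ free.*

*Proof.* For (a), use induction along the run. An accepted pair keeps its $r$ marks, and a rejected pair gains none. By (a), the history is a decreasing event in the variables of $H$. Harris's inequality states that an increasing and a decreasing event are negatively correlated under a product measure, which gives (b). The variables in (c) have not been read. ∎

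Part (b) gives upper bounds. For lower bounds we use the following count.

**Lemma 2.** *Fix $d\ge1$, $\epsilon\in(0,1)$ and $L>0$. Let $U_1,U_2\subset V$ have size at least $\epsilon n$, and let $t\to\infty$ with $\tau=qt\le L$. Let $a_{ik},b_{jk}$, for $i\in U_1$, $j\in U_2$ and $k\le t$, be independent Bernoulli variables of common mean $(1+o(1))\rho$. Let $N$ count the triples $(i,j,S)$ with $i\ne j$, $S\subset[t]$, $|S|=d$, and $a_{ik}=b_{jk}=1$ for all $k\in S$.*

*Then $\nu=\mathbb EN\sim|U_1||U_2|(t\rho^2)^d/d!$. Let $\Delta$ be the sum of the joint probabilities over ordered pairs of triples that share a variable, including equal triples. Then*

$$\frac{\Delta}{\nu^2}=O\Big(\frac{s+1/(np^d)}{n\tau^d}\Big),\qquad \mathbb P\{N\le(1-\epsilon)\nu\}\le e^{-\epsilon^2\nu^2/(2\Delta)}. \tag{3}$$

*Proof.* Let $|S\cap S'|=k\ge1$. Triples that agree in exactly one of $i,j$ contribute $O(n^3t^{2d-k}\rho^{4d-k})=O(\nu^2n^{-1}(t\rho)^{-k})$. Those that agree in both contribute $O(\nu^2n^{-2}(t\rho^2)^{-k})$. Substitute $t\rho=\tau/s$ and $t\rho^2=\tau p$, and sum over $k\le d$. The tail bound is Janson's inequality [7, Theorem 2.14]. ∎

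## 5. PERFORMANCE OF PGM

### 5.1 Main Theorems

All theorems assume (2), and all limits of random variables are in probability. Define

$$\theta_c=\frac{(r-1)^{r-1}}{r^r},\qquad \varphi_*=\min\Big\{1,\Big(1-\frac1r\Big)\theta^{-1/(r-1)}\Big\},\qquad \alpha_*(\theta)=\frac{r\varphi_*-\varphi_*^r}{r-1}.$$

Thus $\alpha_*(\theta)=1$ for $0\le\theta\le r\theta_c$, and $\alpha_*(\theta)<1$ for larger $\theta$.

**Theorem 2 (Subcritical regime).** *Let $\theta<\infty$ and $\alpha<\alpha_*(\theta)$. Then $X^*/t_c\to\varphi(\alpha)$ and $a^*/t_c\to\zeta$, where $\zeta$ is the smallest nonnegative root of $z=\varphi(\alpha)+\theta z^r/r$.*

The function $f^{r-1}(1-f)$ attains its maximum $\theta_c$ on $[0,1]$ at $f=1-1/r$. For $\theta<\theta_c$, let $f_\theta$ be the root of $f^{r-1}(1-f)=\theta$ in $(1-1/r,1]$. For $\theta>\theta_c$, put $f_\theta=0$. Consider the following system in the variable $\tau>0$, where $m=\bar X+\bar Y$:

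$$\xi'=\frac{\bar X}{m},\quad \bar X'=\xi'e^{-\kappa-\xi}\frac{\xi^{r-1}}{(r-1)!},\quad \bar Y'=\theta(1-m)^2\frac{\tau^{r-1}}{(r-1)!},\quad \kappa'=2\theta(1-m)\frac{\tau^{r-1}}{(r-1)!}. \tag{4}$$

A solution is *admissible* if its components are nonnegative and tend to 0 as $\tau\downarrow0$, if $0<m\le1$, and if $\xi(\tau)/\tau\to f_\theta$ as $\tau\downarrow0$.

**Theorem 3 (Supercritical regime).** *Let $\theta<\infty$ and $\alpha>\alpha_*(\theta)$. Then $a^*/n\to1$. Moreover:*

*(i) If $\theta=0$, then $X^*/n\to1$. If $\theta>0$, then w.h.p. $\Omega(n)$ matched pairs are wrong.*

*(ii) If $0<\theta<\theta_c$, then (4) has exactly one admissible solution, and $X^*/n\to\psi_r(\theta):=\bar X(\infty)$. There is a constant $c_r>0$ such that $c_r\le\psi_r(\theta)<1$ for all $\theta\in(0,\theta_c)$.*

**Theorem 4 (Failure above the critical density).** *If $\theta_c<\theta\le\infty$, then $X^*/n\to0$ for every $\alpha\in[0,\infty]$.*

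**Theorem 5 (Error-free regime).** *The probability that some wrong pair is matched is $O(n^2p^r)$. If $\alpha>1$, this probability is bounded away from zero when $n^2p^r$ is, and it tends to 1 when $n^2p^r\to\infty$.*

### 5.2 Proof Sketch

Essentially only correct steps create correct matches, whereas every step creates wrong matches at about the same rate. For $t\ll1/q$ this gives $X_t\approx a_0+\Lambda(x_t)$ and $Y_t\approx\theta\Lambda(t)$. At times of order $t_c$, these relations decide whether the process survives.

Once the seeds are outnumbered, a correct share $f=x_t/t$ among the used pairs produces the correct share

$$\Phi_\theta(f)=\frac{f^r}{f^r+\theta}$$

among the matched pairs. The share $f$ therefore drifts, in logarithmic time, to a stable fixed point of $\Phi_\theta$. The positive fixed points disappear when $\theta$ passes $\theta_c$. At times of order $1/q$ the supply of nodes is consumed, as described by (4).

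The main difficulty is that a wrong match leaves its nodes available in the opposite graphs, with edges correlated to those already read. We bound the effect of this by Lemma 1, and obtain matching lower bounds by combining Lemma 1(a) with Lemma 2. The estimates have to hold simultaneously over an unbounded number of time scales.

### 5.3 Proofs of Theorems 2 to 5

Let $\theta<\infty$ and fix $L>0$. An error term is $o(h(t))$ if its largest absolute ratio to $h(t)$, over $t\le\min(T,L/q)$, tends to zero in probability. It is $O(h(t))$ if that ratio is w.h.p. at most a constant.

The *class* of a free node $i$ after step $t$ is the number of correct steps $k\le t$ with $C_{u_ki}=1$. It is at most $r-1$. Let $Q_l(t)$ count the free nodes of class $l$, and put $Q_{-1}=0$ and $m_t=M_t/n$. The next lemma is proved in the appendix.

**Lemma 3.** *For $\theta<\infty$ and $0\le l<r$,*

$$x_t=\tilde x_t+o(t+t_c),\qquad\text{where }\tilde x_t=\sum_{k<t}g_k, \tag{5}$$

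$$X_t=a_0+\sum_{k\le t}\chi_kq\,Q_{r-1}(k-1)+o(R(t)), \tag{6}$$

$$Y_t=\theta\sum_{k\le t}(1-m_{k-1})^2\mu(k)+o(R(t)), \tag{7}$$

$$Q_l(t)=n\mathbf 1_{l=0}+\sum_{k\le t}\Big[\chi_kq\,(Q_{l-1}-Q_l)(k-1)-2\theta(1-m_{k-1})\mu(k)\frac{Q_l(k-1)}n\Big]+o(n). \tag{8}$$

*Furthermore,*

$$|X_t-a_0-\Lambda(x_t)|+|Y_t-\theta\Lambda(t)|\le(O(qt)+o(1))R(t). \tag{9}$$

Suppose $\alpha<\infty$ and $t\le\min(T,Kt_c)$ for a constant $K$. Put $y=x_t/t_c$ and $z=t/t_c$. Since $qt_c\to0$, (9) gives

$$\frac{X_t-x_t}{t_c}=\Big(1-\frac1r\Big)\alpha+\frac{y^r}r-y+o(1),\qquad \frac{Y_t-(t-x_t)}{t_c}=y-\Big(z-\frac{\theta z^r}r\Big)+o(1). \tag{10}$$

The numerators on the left count unused pairs. They are therefore nonnegative, and both vanish at $t=T$. The function $z-\theta z^r/r$ increases strictly until it reaches its supremum $(1-1/r)\theta^{-1/(r-1)}$, which is infinite for $\theta=0$.

*Proof of Theorem 2.* Here $\varphi=\varphi(\alpha)<\varphi_*$. Take $K>\zeta+1$. The first main term in (10) is positive on $[0,\varphi)$ and negative on $(\varphi,1]$. Since $y$ starts at 0 and moves in steps of size $o(1)$, we get $y\le\varphi+o(1)$ throughout. The second relation then gives $z\le\zeta+o(1)$ in the same way. Hence $T<Kt_c$ w.h.p. At $t=T$ both main terms are $o(1)$, so $y\to\varphi$ and $z\to\zeta$. ∎

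**Lemma 4.** *Let $\theta<\infty$ and $\alpha>\alpha_*(\theta)$.*

*(a) For every fixed $L$, w.h.p. $T>L/q$.*

*(b) Let $\theta\ne\theta_c$. For each $\epsilon>0$ there is $\delta>0$ such that, for each fixed $\tau\in(0,\delta]$ and $t=\lfloor\tau/q\rfloor$, w.h.p. $|x_t/t-f_\theta|\le3\epsilon$.*

*Proof.* We work with $t\le\min(T,\delta/q)$ for a small constant $\delta$. For (a) it suffices to show that the process reaches step $\lfloor\delta/q\rfloor$ with $\Omega(n)$ matched pairs, because $L/q=o(n)$.

*Survival and the lower bound for $\theta<\theta_c$.* Here $\alpha>1$, so $a_0\ge t_c/2$ for large $n$. Fix $f\in(1-1/r,f_\theta)$ with $f>f_\theta-\epsilon$. Then $f^{r-1}(1-f)>\theta$. We show by induction that $\tilde x_t\ge ft-1$.

The inductive step is immediate if $\tilde x_t\ge ft$. Otherwise (5) gives $x_t=ft+o(t+t_c)$, and (9) gives

$$\begin{aligned}(M_t-t)(g_t-f)&=(1-f)X_t-fY_t+ft-x_t\\&=(1-f)a_0+f\big[f^{r-1}(1-f)-\theta\big]\Lambda(t)+(O(\delta)+o(1))R(t).\end{aligned}$$

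This is positive for small $\delta$. So $g_t>f$, which completes the induction. It follows that $x_t\ge ft-o(t+t_c)$, which is the lower bound in (b).

For all $x\ge0$ and $\lambda>0$ we have $x\le\lambda\Lambda(x)+\lambda^{-1/(r-1)}a_c$. Taking $\lambda<1$ close to 1 shows that

$$a_0+\Lambda(x_t)-x_t=\Omega(a_0+\Lambda(x_t))=\Omega(R(t)).$$

By (9), $X_t-x_t=\Omega(R(t))$ for small $\delta$. This proves (a) in this case.

*Survival for $\theta\ge\theta_c$.* For a large constant $K$ and $t\ge Kt_c$, (9) gives $M_t\ge\theta\Lambda(t)/2>t$. It remains to exclude $T\le Kt_c$. If $\alpha=\infty$, then $T\ge a_0>Kt_c$. If $1<\alpha<\infty$, the first main term in (10) is bounded below by a positive constant. If $\alpha_*<\alpha\le1$, stopping forces $y\ge\varphi(\alpha)-o(1)$. The second main term is then at least $\varphi(\alpha)-\varphi_*-o(1)$, a contradiction.

*The upper bound in (b).* This is trivial for $\theta=0$, so let $\theta>0$. Choose $t_1$ with $qt_1\to0$ and $\Lambda(t_1)\gg a_0+t_c$, which is possible because $a_0+t_c=o(n)$. For $t\ge t_1$ we have $t_c\ll t\ll\Lambda(t)\sim R(t)$. Put $h_t=\tilde x_t/t$. By (5) and (9),

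$$h_{t+1}-h_t=\frac{g_t-h_t}{t+1}=\frac{\Phi_\theta(h_t)-h_t+O(\delta)+o(1)}{t+1}.$$

Now $\Phi_\theta(h)-h=h[h^{r-1}(1-h)-\theta]/(h^r+\theta)$ is negative on $(f_\theta,1]$. For small $\delta$, therefore, $h_t$ decreases by $\Omega(1/t)$ whenever $h_t\ge f_\theta+\epsilon$. It falls below $f_\theta+\epsilon$ by time $O(t_1)=o(1/q)$, and afterwards stays below $f_\theta+2\epsilon$. Apply (5). ∎

**Lemma 5.** *Let $0<\theta<\infty$ and $\theta\ne\theta_c$. Then (4) has at most one admissible solution. If $\theta>\theta_c$, it has $\bar X\equiv0$. If $\theta<\theta_c$, it has $\bar X(\infty)\ge c_r$, where $c_r>0$ depends only on $r$.*

*Proof.* Write $f=f_\theta$. Here $o(1)$ refers to $\delta\to0$, with $0<\tau\le\delta$. An admissible solution satisfies

$$\bar X=(f^r+o(1))\tau^r/r!,\qquad \bar Y=(\theta+o(1))\tau^r/r!,\qquad \kappa=O(\tau^r).$$

Given two such solutions, let $[\,\cdot\,]$ denote the absolute difference of a quantity between them. The suprema

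$$D_1=\sup_{\tau\le\delta}\frac{[\xi]}\tau,\qquad D_2=\sup_{\tau\le\delta}\frac{r!\,([\bar X]+[\bar Y])}{\tau^r}$$

are finite. By (4), $[\kappa']$ and $[\bar Y']$ are $O(D_2\tau^{2r-1})$. With $\Psi(\xi)=\int_0^\xi e^{-y}y^{r-1}dy/(r-1)!$, integration by parts gives

$$\bar X=e^{-\kappa}\Psi(\xi)+\int_0^\tau\kappa'e^{-\kappa}\Psi(\xi).$$

Hence $D_2\le(rf^{r-1}+o(1))D_1+o(1)D_2$. The first equation of (4), together with $[\bar Y]=O(D_2\tau^{2r})$, gives $[\xi']\le(\theta(f^r+\theta)^{-2}+o(1))D_2$. Therefore

$$D_1\le\Big(\frac{r\theta f^{r-1}}{(f^r+\theta)^2}+o(1)\Big)D_1.$$

The fraction is 0 if $f=0$. Otherwise $f^r+\theta=f^{r-1}$, and the fraction equals $r(1-f)<1$. So the two solutions agree near zero. They then agree everywhere, because (4) is locally Lipschitz where $m>0$.

For $\theta>\theta_c$, an admissible solution is given by $\xi=\bar X=0$ and $\bar Y=1-(1+\theta\tau^r/r!)^{-1}$, with $\kappa$ obtained by integration.

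For $\theta<\theta_c$ and $\tau\le1$ we have $\kappa,\xi\le\tau$. Thus $\bar X\ge e^{-2\tau}\xi^r/r!$ and $\bar Y\le\theta_c\tau^r/r!$, which give

$$\xi'\ge\Phi_{\theta_c}(\xi/\tau)-2\tau.$$

Let $b=1-1/r$, so that $\Phi_{\theta_c}(b)=b$ and $\Phi_{\theta_c}'(b)=1$. Since $f>b$, we have $\xi>b\tau-3\tau^2$ near zero. At a first point of equality we would have $\xi'\le b-6\tau$, and also $\xi'\ge b-5\tau-O(\tau^2)$. These are incompatible for $\tau\le\tau_r$, where $\tau_r\in(0,1/12)$ depends only on $r$. Hence $\xi(\tau_r)\ge\tau_r/4$, and $\bar X(\tau_r)$ is bounded below uniformly in $\theta$. ∎

*Proof of Theorem 3.* Consider $qx_t$, $X_t/n$, $Y_t/n$ and $Q_l(t)/n$ at $t=\min(T,\lfloor\tau/q\rfloor)$. By Lemmas 3 and 4(a), on each compact interval they are within $o(1)$ of uniformly Lipschitz functions. Every subsequence therefore has a further subsequence along which they converge in distribution, locally uniformly. Call the limits $\xi,\bar X,\bar Y,\bar Q_l$, and define $\kappa$ by (4) with $\kappa(0)=0$.

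Passing to the limit in (6)–(8) gives the equation for $\bar Y$, together with

$$\bar X'=\xi'\bar Q_{r-1},\qquad \bar Q_l'=\xi'(\bar Q_{l-1}-\bar Q_l)-\kappa'\bar Q_l,\qquad \bar Q_l(0)=\mathbf 1_{l=0}.$$

This linear system has the solution $\bar Q_l=e^{-\kappa-\xi}\xi^l/l!$, which gives the equation for $\bar X$. If $\theta\ne\theta_c$, Lemma 4(b) at rational $\epsilon$ and $\tau$ shows that $\xi/\tau\to f_\theta$ almost surely.

We have $m(\tau)>0$ for $\tau>0$. For $\theta>0$ this follows from the equation for $\bar Y$, and for $\theta=0$ from $\xi>0$. Since $x_t\le t=o(n)$, it follows that $g_t\to\bar X/m$, and (5) gives the equation for $\xi$. Thus every limit solves (4), and is admissible if $\theta\ne\theta_c$.

If $\theta=0$, then $\bar Y=\kappa=0$ and $\xi=\tau$, so $\bar X(\tau)=\Psi(\tau)\to1$. If $\theta>0$, then $m'\ge\theta(1-m)^2\tau^{r-1}/(r-1)!$, so $1-m\le(1+\theta\tau^r/r!)^{-1}\to0$. In both cases $a^*/n\to1$. For $\theta>0$, the bound $m\le(1+\theta)\tau^r/r!$ and the equation for $\bar Y$ give a deterministic positive lower bound on $\bar Y(1)$. This proves (i).

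For $0<\theta<\theta_c$, the limits supply an admissible solution, and Lemma 5 shows that it is unique. Since $X_t\le X^*\le n-Y_t$ and $m(\infty)=1$, we get $X^*/n\to\bar X(\infty)$. The bounds in (ii) follow from Lemma 5 and (i). ∎

*Proof of Theorem 4.* First let $\theta_c<\theta<\infty$. In this case the proof of Lemma 4 used $\alpha>\alpha_*$ only to exclude the event $T\le Kt_c$, and on that event $X^*=o(n)$. Along any subsequence on which $\mathbb P\{T>Kt_c\}$ is bounded below, condition on $T>Kt_c$. All w.h.p. estimates persist. The proof of Theorem 3 then gives $X^*/n\to\bar X(\infty)$, which is 0 by Lemma 5.

Now let $\theta=\infty$. Fix a small $\delta>0$ and put $t=\lfloor\delta/q\rfloor$. If $T<t$, then $X^*=o(n)$.

For a non-seed node $i$, consider the run with all edges at $i$ removed from both graphs. It is independent of those edges. By Lemma 1(a), it uses the same pair as the true run in every step that begins with $i$ free. An $r$-set $S$ of its steps marks $(i,i)$ with probability $q^h\rho^{2(r-h)}\le q^r$, where $h=|\{u_k\}_{k\in S}\cap\{v_k\}_{k\in S}|$. So the expected number of correct non-seed matches by time $t$ is at most $n\binom trq^r\le\delta^rn$.

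Next fix disjoint sets $U_1,U_2$ of $\lceil\delta n\rceil$ non-seed nodes, and remove all edges at $U_1\cup U_2$ from both graphs. Given this run, the $G_1$-edges from the $u_k$ to $U_1$ and the $G_2$-edges from the $v_k$ to $U_2$ are independent with mean $\rho$. If $U_1\cup U_2$ is free after step $t$ of the true run, then the two runs agree so far, and the count $N$ of Lemma 2 with $d=r$ is zero. Since $s\to0$ and $np^r\to\infty$, this has probability $e^{-\omega(n)}$.

There are at most $4^n$ choices of $U_1,U_2$. So w.h.p. either $T<t$, or fewer than $2\lceil\delta n\rceil$ nodes are free after step $t$. Only free nodes can later be matched correctly. Let $\delta\to0$. ∎

*Proof of Theorem 5.* For each non-seed $i$ and each $k\ge1$, define $(a_{ik},b_{ik})$ as follows. If step $k$ takes place, no error precedes it, and $i$ is unmatched at its start, these are the indicators of $u_ki\in G_1$ and $u_ki\in G_2$. Otherwise they are an independent sample of the two-graph edge law. These pairs are i.i.d. and independent of the scan orders. Call $k$ a *hit* for $i$ if $a_{ik}=b_{ik}=1$.

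Suppose the first error is $(i,j)$, made in step $t$ with parent set $S$. Then $a_{ik}=b_{jk}=1$ on $S$, and $i$ has fewer than $r$ hits in $[t]\setminus S$. So the probability of an error is at most

$$n^2\rho^{2r}\sum_{t\ge r}\binom{t-1}{r-1}\mathbb P\{\mathrm{Bi}(t-r,q)<r\}=O(n^2\rho^{2r}q^{-r})=O(n^2p^r).$$

For the converse, put $t=\lfloor1/q\rfloor$ and split the non-seed nodes into halves $U_1,U_2$. Among the triples counted by $N$ in Lemma 2 with $d=r$, let $N'$ count those such that:

- neither $i$ nor $j$ has a hit in $[t]\setminus S$;
- $(i,j)$ precedes both $(i,i)$ and $(j,j)$ in the scan of step $\max S$.

Then $\mathbb EN'\ge\nu(1-q)^{2t}/3$, and $\nu=\Theta(n^2p^r)$. Triples with no common node are independent, so $\operatorname{Var}N'\le\Delta+O(\nu^2/n)$. By (3) and the second moment inequality,

$$\mathbb P\{N'>0\}\ge\big(1+O(n^{-1}+n^{-2}p^{-r})\big)^{-1}.$$

Suppose $N'>0$, $T\ge t$, and no error ever occurs. For a counted triple, $i$ and $j$ are then both unmatched when the scan of step $\max S$ reaches $(i,j)$. So $(i,j)$ is matched, a contradiction.

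Finally, an error-free run is bootstrap percolation on $G_1\cap G_2$. By Theorem 1, the probability that the run is error-free and has $T<t$ tends to zero. ∎

### 5.4 Interpretation of Results

Under (2) with $\alpha>1$, the outcome depends on the density as follows.

| Density | Outcome w.h.p. |
|---|---|
| $n^2p^r\to0$ | $n-o(n)$ correct pairs and no errors |
| $n^2p^r\to\infty$ and $\theta=0$ | $n-o(n)$ correct pairs and some errors |
| $0<\theta<\theta_c$ | $(\psi_r(\theta)+o(1))n$ correct pairs, with $c_r\le\psi_r(\theta)<1$ |
| $\theta>\theta_c$ | $o(n)$ correct pairs |

The wider density range saves seeds, because $a_c=\Theta(n(nq)^{-r/(r-1)})$ grows with $r$. For $p=n^{-\gamma}$, the analysis of [16] needs $r>3/\gamma$, whereas $r>1/\gamma$ suffices for an almost correct map. At $\gamma=3/5$ this replaces $r=6$ by $r=2$. The order of the seed requirement falls from $n(nq)^{-6/5}$ to $n(nq)^{-2}$.

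For $r=2$ the critical density is $p=1/(2\sqrt n)$. Above it, for finite $\theta$, a percolating run returns a map that is almost complete and almost entirely wrong. The size of the map is therefore no evidence of its accuracy. For $\theta>1/2$, errors even sustain the process with fewer than $a_c$ seeds: the percolation threshold is $(\theta^{-1}-\theta^{-2}/4)\,a_c$.

## 6. CONCLUSION

In the range $1\ll a_c\ll n$, the seed threshold of PGM persists far beyond the appearance of the first error. The algorithm recovers a positive fraction of the correspondence until $np^r$ reaches $(r-1)^{r-1}/r^r$, and then its accuracy drops discontinuously to zero.

We have not determined the accuracy at $\theta=\theta_c$, or the final size at $\alpha=\alpha_*(\theta)$ or $\theta=\infty$. We also do not treat the deferred variant, or constant $s$ with $p=\Omega(n^{-1/r})$, where $a_c$ is bounded.

## APPENDIX: PROOF OF LEMMA 3

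Throughout, $\theta<\infty$ and $t\le L/q$. Counts attached to steps after $T$ are zero. By passing to subsequences, we may assume that either $s\to0$, or $s\ge s_0>0$ and $\theta=0$. When we discuss a step, the words free, orphan, unmatched, class and hidden refer to its start.

Let $\mathcal H_t$ be generated by the history after step $t$ and the values of all variables that are no longer hidden. Let $\mathcal F_t$ also contain $C_{u_ki}$ for all $i$ and all correct steps $k\le t$. We obtain $\mathcal H_t^-$ and $\mathcal F_t^-$ from $\mathcal H_{t-1}$ and $\mathcal F_{t-1}$ by adding the orderings of step $t$.

### A.1 Concentration over All Time Scales

**Lemma 6.** *Let $\mathcal G_{t-1}\subset\mathcal G_t^-\subset\mathcal G_t$ be σ-fields.*

*(a) If $\mathbb EI_t^2=O(\mu(t)+\mu(t)^2)$, then $\sum_{k\le t}\big(\mathbb E[I_k\mid\mathcal G_k]-\mathbb E[I_k\mid\mathcal G_k^-]\big)=o(R(t))$.*

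*(b) Let $Z_t$ be $\mathcal G_t$-measurable and $w_t\ge0$ be $\mathcal G_t^-$-measurable, with $\mathbb E[2^{Z_t}\mid\mathcal G_t^-]\le e^{w_t}$. Then w.h.p. $\sum_{k\le t}Z_k\le2\sum_{k\le t}w_k+\sqrt{t_c}$ for all $t$.*

*Proof.* The sum in (a) is a martingale. For $t\ge t_c$ its variance is $O(\Lambda(t)(1+\mu(t)))=O(R(t)^2/t)$. Apply Doob's inequality up to each time $2^jt_c$, $j\ge0$. The probability that the martingale ever exceeds $\epsilon R(t)$ in absolute value is then $O(\sum_j\epsilon^{-2}2^{-j}t_c^{-1})=o(1)$.

In (b), $2^{\sum Z_k}e^{-\sum w_k}$ is a nonnegative supermartingale starting at 1. It reaches $2^{\sqrt{t_c}}$ with probability at most $2^{-\sqrt{t_c}}$. ∎

The process $x_t-\tilde x_t$ is a martingale of variance at most $t$, so the argument for (a) also proves (5).

A *pattern* for step $t$ consists of a pair $(i,j)$ with both coordinates unmatched, an $r$-set $S\subset[t]$ containing $t$, and a set of hidden variables chosen from $A_{u_ki},C_{u_ki},B_{v_kj},C_{v_kj}$ with $k\in S$. Its *weight* is the product of the means of the chosen variables. A match *realizes* the pattern if it is $(i,j)$, has parent set $S$, and all chosen variables equal 1.

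**Lemma 7.** *For each $t$, take an $\mathcal H_t^-$-measurable family of patterns of total weight $w_t$. The number of matches up to time $t$ that realize one of these patterns is $O(\sum_{k\le t}w_k+\sqrt{t_c})$.*

*Proof.* Suppose $Z$ matches of step $t$ realize patterns. Each match shares a witness edge with at most $2r$ others. So at least $Z/(2r+1)$ of them realize patterns with pairwise disjoint sets of variables. Hence $2^{Z/(2r+1)}$ is at most the number of subfamilies whose sets of variables are disjoint and consist of variables equal to 1. By Lemma 1(b), this number has conditional mean at most $\prod(1+\text{weight})\le e^{w_t}$. Since $Z$ is $\mathcal H_t$-measurable, Lemma 6(b) applies to $Z/(2r+1)$. ∎

### A.2 Irregular Matches Are Rare

The *regular candidates* of step $t$ are the following pairs:

- $(i,i)$, where $i$ is free and $C_{u_ki}=1$ for $r$ correct steps $k\le t$;
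- $(i,j)$, where $i\ne j$, both coordinates are unmatched, and $A_{u_ki}=B_{v_kj}=1$ for $r$ steps $k\le t$.

In both cases the set of $r$ steps is unique and contains $t$. A match is *regular* if it is a regular candidate. Let $J_t$ count the irregular matches of step $t$.

**Lemma 8.** *We have $\sum_{k\le t}J_k=o(R(t))$ and $M_t=O(R(t))$.*

*Proof.* The regular correct matches of step $t$ are covered by patterns of total weight at most $n\binom{t-1}{r-1}q^r\le\mu(t)$. For regular wrong matches the bound is $n^2\binom{t-1}{r-1}\rho^{2r}\le np^r\mu(t)$. By Lemma 7, there are $O(R(t))$ regular matches up to time $t$.

*Irregular correct matches.* If $(i,i)$ is matched with parent set $S$, then $i$ was free, so all variables at $i$ were hidden. An edge that is a witness in both graphs needs either its common variable, of mean at most $q$, or both private variables, of weight at most $pq$. An edge that is a witness in one graph needs one variable of mean at most $\rho=\sqrt{pq}$.

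Thus each $(i,S)$ has $O(1)$ patterns. Each has weight at most $pq^r$, unless $\{u_k\}_{k\in S}=\{v_k\}_{k\in S}$ and the pattern consists of $r$ common variables. In that case the weight is at most $q^r$, and the match is regular unless $S$ contains a wrong step $k$. Then $u_k=v_l$ for some $l\in S\setminus\{k\}$, and $k$ determines $l$. There are at most $rt^{r-1}$ such sets $S\subset[t]$. The total weight up to time $t$ is therefore $O(p\Lambda(t)+\mu(t))=o(R(t))$, and Lemma 7 applies.

*Irregular wrong matches when $s\to0$.* Follow the matches one at a time. List, in order, each edge that first becomes a witness at a match for which it is a witness in only one graph.

Let $e$ be a listed edge, say a $G_1$-witness. Condition on the history through that match and on the common variables of the edges listed earlier. Then $C_e=1$ has probability at most $s$. Indeed, fix all variables other than $A_e$ and $C_e$. If a value with $C_e=1$ is compatible with the history, then so is $(A_e,C_e)=(1,0)$, by Lemma 1(a). The conditional probability is therefore at most

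$$\frac{q'}{q'+\rho'(1-q')}=\frac{q'}\rho\le s.$$

Apply Lemma 6(b) along the list. W.h.p., for all $t$, at most $4rsM_t+\sqrt{t_c}$ of the edges listed by time $t$ have $C_e=1$. Each of them is a witness for at most two matches.

Consider any other irregular wrong match $(i,j)$. It has a witness $e$ with $C_e=1$, and every such witness is unlisted. Hence $e$ is a witness of this same match in both graphs. This forces $e=\{i,j\}$, with $j=u_k$ and $i=v_l$ for some $k,l\in S$. The remaining $2r-2$ witnesses come from private variables. Step $t$ has $O(t^{r-1})$ such patterns, each of weight at most $q\rho^{2r-2}\le q^r$. Their total weight up to time $t$ is $O(\Lambda(t)/n)$.

Altogether, $\sum_{k\le t}J_k\le O(s)M_t+o(R(t))$ and $M_t\le O(R(t))+\sum_{k\le t}J_k$. Both claims follow in this case.

*Wrong matches when $s\ge s_0$.* Now $np^r\to0$ and $t\rho\le L/s_0$. It suffices to show that $Y_t=o(R(t))$.

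Wrong matches of two free nodes have total weight $O(n^2t^r\rho^{2r})=o(\Lambda(t))$ up to time $t$, so there are $o(R(t))$ of them. Each creates at most two orphans. A match of a free node with an orphan does not increase the number of orphans, and a match of two orphans lowers it by two. So there are also only $o(R(t))$ matches of two orphans.

By symmetry, it remains to count the matches $(i,j)$ with $i$ an orphan and $j$ free. Let $D_i(t)$ be the set of $k\le t$ such that $u_ki$ is a $G_2$-witness at the start of step $t$. This set increases with $t$. Each such edge is a witness for the $G_2$-match of $i$ or for that of $u_k$. There are at most $r$ edges of the first kind per $i$, and at most $r$ of the second kind per $k$. So for fixed $K>r$, at most $rt/(K-r)$ nodes have $|D_i(t)|>K$.

While $|D_i(t)|\le K$, use patterns that contain one variable for each required edge, except for the edges $u_ki$ with $k\in D_i(t)$. All these variables are hidden. For a given $i$, the total weight over all $j$, all $S$ and all such steps up to $t$ is at most

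$$n(2\rho)^r(K+2\rho t)^r=o(1).$$

At most $2Y_t$ nodes have been orphans by time $t$. Lemma 7 now gives

$$Y_t\le o(R(t))+o(1)Y_t+\frac{2rt}{K-r}.$$

Since $t\le R(t)$ and $K$ is arbitrary, $Y_t=o(R(t))$. ∎

### A.3 The Supply of Wrong Candidates

Let $\Gamma_t$ count the triples $(i,j,S)$ such that $i\ne j$, both coordinates are unmatched after step $t$, $S\subset[t]$ has size $r-1$, and $A_{u_ki}=B_{v_kj}=1$ for all $k\in S$. Put

$$\gamma_t=(n-M_t)^2\frac{(t\rho^2)^{r-1}}{(r-1)!}.$$

**Lemma 9.** *Let $\theta>0$ and fix a small $\epsilon>0$. W.h.p., $\mathbb E[\Gamma_t\mid\mathcal F_t]\ge(1-3\epsilon)\gamma_t$ for all $t\le\min(T,L/q)$ with $\Lambda(t)\ge\epsilon R(t)$ and $m_t\le1-\epsilon$.*

*Proof.* Fix $t$ with $\Lambda(t)\ge\epsilon R(t)$, and put $\tau=qt$. Then $t=\Omega(t_c)$, so $n\tau^{r-1}=\Omega(1/q)$. By Lemma 8 there is a constant $K$ such that w.h.p. $m_t\le K\tau^r$ for all such $t$. Let $E_t$ be the event that $t\le T$, that $m_t\le\beta:=\min(K\tau^r,1-\epsilon)$, and that $\Gamma_t<(1-2\epsilon)\gamma_t$.

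On $E_t$, the number of possibilities for the sets $U_1,U_2$ of nodes unmatched in $G_1,G_2$ is at most

$$(e/\beta)^{2\beta n}=\exp\big(O(n\tau^{r-1})\big).$$

Fix one possibility. Run the algorithm, with the same orderings, after deleting the $G_1$-edges at $U_1$ and the $G_2$-edges at $U_2$. By Lemma 1(a), this run agrees with the true run through step $t$ whenever $U_1,U_2$ are the true unmatched sets.

The modified run does not depend on $A_e$ for $e$ meeting $U_1$, or on $B_e$ for $e$ meeting $U_2$. Its used pairs satisfy $u_k\notin U_1$ and $v_k\notin U_2$. Conditionally on it, Lemma 2 therefore applies with $d=r-1$, $a_{ik}=A_{u_ki}$ and $b_{jk}=B_{v_kj}$. Since $s\to0$ and $np^{r-1}\to\infty$, the lower-tail probability is $\exp(-\omega(n\tau^{r-1}))$, uniformly in $t$, $U_1$ and $U_2$.

A union bound gives $\mathbb P(E_t)\le e^{-1/q}$ for large $n$, so $\sum_t\mathbb P(E_t)\to0$. By Markov's inequality, w.h.p. $\mathbb P(E_t\mid\mathcal F_t)\le\epsilon$ for all these $t$. The claim follows. ∎

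### A.4 The Drift Equations

*Expected numbers of candidates.* By Lemma 1(c), given $\mathcal F_t^-$, the number of correct regular candidates is distributed as $\chi_t\mathrm{Bi}(Q_{r-1}(t-1),q')$.

Apply Lemma 1(b) to the private variables at unmatched nodes. Given $\mathcal F_t^-$, and even given all common variables as well, the expected number of wrong regular candidates with a prescribed first coordinate is at most

$$\eta_t=p^r(1-m_{t-1})\mu(t).$$

The same holds for the second coordinate. By Lemma 1(c), the total number $W_t$ of wrong regular candidates satisfies $\mathbb E[W_t\mid\mathcal F_t^-]=\rho'^2\,\mathbb E[\Gamma_{t-1}\mid\mathcal F_{t-1}]$. We claim that

$$\sum_{k\le t}\Big((n-M_{k-1})\eta_k-\mathbb E[W_k\mid\mathcal F_k^-]\Big)=o(R(t)). \tag{11}$$

Each term lies between 0 and $np^r(1-m_{k-1})^2\mu(k)$, which settles the case $\theta=0$. For $\theta>0$, the steps with $\Lambda(k-1)<\epsilon R(k-1)$ form an initial segment and contribute $O(\epsilon R(t))$. Those with $m_{k-1}>1-\epsilon$ contribute $O(\epsilon^2\Lambda(t))$. By Lemma 9, the rest contribute $O(\epsilon\Lambda(t))$. As $\epsilon$ is arbitrary, (11) follows.

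The bound $\eta_k$ holds node by node. So (11) also shows that the conditional means of the numbers of wrong regular candidates whose first coordinate is free of class $l$ sum to

$$\sum_{k\le t}\eta_kQ_l(k-1)+o(R(t)). \tag{12}$$

The same holds for the second coordinate.

*Clashes.* Two distinct regular candidates *clash* if they have a node in common, in any position. Let $\Pi_t$ count the ordered clashing pairs of step $t$. By Lemma 1(b), the wrong candidates with equal first coordinates or equal second coordinates contribute to $\mathbb E[\Pi_t\mid\mathcal F_t^-]$ at most

$$O\Big(\sum_{k=1}^rn^3t^{2r-1-k}\rho^{4r-k}\Big)=O\big(\mu(t)\,n\rho^r(1+t\rho)^{r-1}\big)=O(np^rs\,\mu(t))=o(\mu(t)).$$

Here $k$ is the number of steps the two candidates share, including $t$. Other clashing pairs of wrong candidates use disjoint private variables, and contribute $O(\mu(t)^2/n)=O(q\mu(t))$.

Call a free node $i$ *promoted* in step $t$ if the step is correct and $C_{u_ti}=1$. The expected number of incidences between promoted nodes and wrong regular candidates is at most $2nq\eta_t=O(q\mu(t))$. This covers the clashes that involve a correct candidate. Hence $\mathbb E[\Pi_t\mid\mathcal F_t^-]=o(\mu(t))$.

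Candidates that do not clash use disjoint hidden variables. By Lemma 1(b), now applied given $\mathcal H_t^-$, the total number of regular candidates of step $t$ therefore has second moment $O(\mu(t)+\mu(t)^2)$.

*From candidates to matches.* Fix one of the types considered above: correct, wrong, or wrong with a specified coordinate of class $l$. Let $I_t$ count the regular candidates of this type, $I_t^\circ$ those of them that clash with no other regular candidate, and $\hat I_t$ those of them that are matched.

A candidate without a clash can be blocked only by an irregular match, and each irregular match blocks at most two such candidates. Thus

$$I_t^\circ-2J_t\le\hat I_t\le I_t,\qquad 0\le I_t-I_t^\circ\le\Pi_t.$$

Both $\hat I_t$ and $J_t$ are $\mathcal F_t$-measurable. Take expectations given $\mathcal F_t$ in the first pair of inequalities, and apply Lemma 6(a) to $I_t$ and to $I_t^\circ$. With Lemma 8 and the bound on $\Pi_t$, this gives

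$$\sum_{k\le t}\hat I_k=\sum_{k\le t}\mathbb E[I_k\mid\mathcal F_k^-]+o(R(t)). \tag{13}$$

Equations (6) and (7) follow from (13), (11), Lemma 8 and $q'\sim q$.

*Classes.* The count $Q_l$ gains the nodes promoted from class $l-1$. It loses the nodes promoted from class $l$, and the class-$l$ nodes that occur in regular wrong matches. This accounting is exact except for irregular matches, clashes, and promoted nodes that occur in wrong regular candidates of the same step. Since $R(t)=O(n)$, these exceptions total $o(n)$, by Lemma 8 and Markov's inequality.

The number of promotions from class $l$ differs from $\sum_k\chi_kq'Q_l(k-1)$ by a martingale of variance $O(n)$. The losses to wrong matches are given by (12) and (13), once for each coordinate. This proves (8).

*The early phase.* Lemma 8 gives $m_t=O(qt)+o(1)$, so (7) implies the estimate for $Y_t$ in (9).

For $X_t$, give each non-seed node $i$ a sequence of bits. Its $h$-th bit is $C_{u_ki}$ if the $h$-th correct step $k$ takes place and $i$ is free at its start. Otherwise it is an independent Bernoulli variable of mean $q'$. By Lemma 1(c), all these bits are i.i.d.

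Let $Q^*(x)$ count the nodes with exactly $r-1$ ones among their first $x$ bits. By Chernoff's bound, w.h.p., for all $x\le L/q$,

$$Q^*(x)=(1+O(qx)+o(1))\,n\binom x{r-1}q^{r-1}+O(\log^2n).$$

Also $|Q_{r-1}(k)-Q^*(x_k)|\le2M_k=O(R(t))$ for $k\le t$. The sum in (6) is therefore

$$\sum_{x<x_t}qQ^*(x)+O(qtR(t))=nq^r\binom{x_t}r+(O(qt)+o(1))R(t),$$

where we used $q\log^2n\to0$ and $t\le R(t)$. Finally, $nq^r\binom{x_t}r=\Lambda(x_t)+O(\mu(t))$. This proves (9) and completes the proof of Lemma 3. ∎
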